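\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sgood}{S_{\mathrm{good}}}
\newcommand{\Sbad}{S_{\mathrm{bad}}}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\mubar}{\bar{\mu}}

\title{Robust Sparse Mean Estimation at Generic Contamination Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
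\maketitle

\begin{abstract}
About $k\log d$ samples determine a $k$-sparse Gaussian mean in $\R^d$, even when a small constant fraction of them are outliers. Efficient algorithms use about $k^2\log d$ samples, and there is strong evidence that they must. We show that the quadratic cost is confined to exceptional values of one scalar, the fraction of outliers. For any fixed $\xi>0$ we give a polynomial time algorithm that achieves dimension-independent error from $(k^{6/5}\log d)^{1+\xi}$ samples. It succeeds for every sparse mean, every outlier distribution, and all but a vanishing fraction of contamination rates. If the mean has bounded norm, as in the known hard instances, then $(k\log d)^{1+\xi}$ samples suffice. We also find a new computational barrier that holds on a whole interval of rates. Low-degree tests need about $k\|\mu\|_2^2$ samples for $1\le\|\mu\|_2\le k^{1/18}$, which matches our algorithm, and so they need about $k^{10/9}$ samples in general.
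\end{abstract}

\section{Introduction}

Sparsity lets us estimate a high dimensional parameter from few samples, and robust estimators let us do so when some samples are wrong. Li \cite{Li17} asked whether an efficient algorithm can have both advantages. The basic case is a Gaussian $\normal(\mu,I)$ with a $k$-sparse mean. On clean data, thresholding the empirical mean works with $O(k\log d)$ samples. With outliers the same number suffices in exponential time, while the efficient algorithms of \cite{Li17,BDLS17} use $O(k^2\log d)$. Li conjectured that this loss is inherent, because finding outliers seems to require solving sparse PCA. Statistical query lower bounds \cite{DKS17} and reductions from variants of planted clique \cite{BB19,BB20} support the conjecture. The resulting $k$ versus $k^2$ gap is now a standard example of the computational price of robustness.

These lower bounds rest on an exact cancellation. An $\alpha$-fraction of outliers is centered at $-\frac{1-\alpha}{\alpha}\mu$, so that the data has mean zero. If the same outliers arrive at rate $1.01\alpha$, the cancellation fails and the instance is easy. This observation does not give an algorithm. An adversary who is unsure of the rate can use a different strategy, such as shifting many decoy coordinates, or hiding different parts of $\mu$ at different rates. We are led to the following question.

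\begin{question}
Suppose the adversary knows $\mu$ and chooses arbitrary outliers, but does not control exactly what fraction of the data they form. Do efficient algorithms still need $k^2$ samples?
\end{question}

\subsection{Our Contribution}

We show that they do not. Consider Huber's model $P_\alpha=(1-\alpha)\normal(\mu,I)+\alpha Q$, where $\mu$ and $Q$ are arbitrary and the rate $\alpha$ lies in $[(1-\gamma)\eps,\eps]$. In this overview $\eps$ is a small constant and $\xi>0$ is any constant.

\paragraph{An algorithm for almost every rate} Our main result is the following.

\begin{theorem}[informal, see Theorem \ref{thm:main} and Corollary \ref{cor:huber}]
There is an efficient algorithm such that, for every $k$-sparse $\mu$, every $Q$, and all but a vanishing fraction of rates $\alpha$, it estimates $\mu$ to $\ell_2$ error $O(\eps\sqrt{\log 1/\eps})$ from
\[
\left(\min\left\{\frac{k^{6/5}}{\gamma^{8/5}},\ \frac{k(1+\|\mu\|_2^2)}{\gamma^2}\right\}\log d\right)^{1+\xi}
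\]
samples of $P_\alpha$.
\end{theorem}

For constant $\gamma$, the exponent of $k$ drops from $2$ to nearly $6/5$ with no assumption on $\mu$ or $Q$. For bounded means it drops to nearly the statistical optimum. The theorem also holds for the adaptive adversary of \cite{Li17}, provided that a random number of further clean samples is shuffled into the data after the adversary has acted. The algorithm is not told which samples these are.

\paragraph{A barrier at every rate} The dependence on $\|\mu\|_2$ may look like a defect of the analysis, since a larger signal is usually easier to find. We give evidence that it is necessary.

\begin{theorem}[informal, see Theorem \ref{thm:lower}]
There is a random pair $(\mu,Q)$ with $\|\mu\|_2\le R$ such that, at every rate in the interval, a part of $\mu$ of norm one is hidden from low-degree tests that use fewer than about
$\min\{k^{10/9}\gamma^{-16/9},\ kR^2\gamma^{-2}\}$ samples.
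\end{theorem}

The two theorems match for $1\le R\le(k\gamma^2)^{1/18}$. In particular they identify how precisely the adversary must control the rate: the $k^2$ barrier holds for $\gamma\le k^{-1/2}$ and fails once $\gamma$ is polynomially larger. Two questions remain open. For unbounded means we place the exponent only between $10/9$ and $6/5$. Also, our dependence on $1/\eps$ is polynomial but worse than the $1/\eps^2$ of \cite{Li17}.

\paragraph{Techniques}
At a generic rate, most coordinates in the support have a visibly nonzero empirical mean. The adversary can bury them among decoy coordinates whose means are just as large. Filtering outliers removes the decoys, but the filter depends on the data and hence on the rate. A careless filter could restore the cancellation at every rate. We therefore need a filter that barely reacts to the $k$ unknown columns of the support.

We obtain one by scaling the rows and columns of the data matrix together. A convex program reduces the spectral norm either by shrinking rows, which filters samples, or by shrinking columns, which marks coordinates as suspicious. Shrinking $k$ columns is cheap, so no $k$ columns have much influence on the row weights. A coordinate is discarded only if its weighted mean is small and it is not suspicious. The second condition certifies that small changes in the weights cannot move its mean by much. Each round reduces the number of coordinates by a polynomial factor.

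We analyze the runs of this procedure at all rates together. If coordinate $j$ is lost at a $\pi_j$-fraction of the rates, we prove that $\sum_j\min(\mu_j^2,1)\pi_j^2$ is roughly $k\log d/(\gamma^2n)$. This settles the case of bounded means. In general the lost coordinates may still carry a large part of $\mu$, and we recover them with the semidefinite program of \cite{Li17} at a much smaller sparsity level. Outliers that hide a coordinate at one rate are filtered at the rates where that coordinate is found. We use this to show that the relevant sparsity is $\sum_j\pi_j^2$, the number of coordinates lost at \emph{two} independent rates. This gives the exponent $6/5$.

\subsection{Related Work}

Efficient robust sparse mean estimation begins with \cite{Li17,BDLS17}, which build on \cite{DKK16}. Later algorithms are simpler \cite{DKK19}, allow heavy tails or unknown covariance \cite{DKLP22,DKK22}, achieve error $O(\eps)$ in Huber's model \cite{DKK24}, or run faster \cite{Pen24,IP26}. All of them use at least $k^2$ samples.

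Two earlier works avoid the quadratic cost in special cases. Ma et al.\ \cite{MCH23} assume that each nonzero entry of $\mu$ is large enough for a coordinatewise estimator to detect it. This excludes the hard instances, whose entries have order $k^{-1/2}$. The closest work in spirit is by Arpino and Venkataramanan \cite{AV23}. They show that a mixture of two sparse linear regressions is hard only in a narrow symmetric regime, and that thresholding succeeds elsewhere. Their second component is itself a sparse model, so it cannot create many decoys. Our $Q$ is arbitrary. Our model is a form of smoothed analysis \cite{ST04,KST09} in which only one number is perturbed.

We use several known ideas. Convexity of matrix norms under exponential scaling appears in \cite{SO90}, and our column weights play the role of those in Pietsch factorization (see \cite{Tro09}). We also use Clarkson's sampling lemma \cite{Cla95,GW01}, Gaussian cloning (see \cite{BBH18}), and randomized rounding as in replicable algorithms \cite{ILPS22}. Lemmas \ref{lem:conc} and \ref{lem:weights} adapt the arguments of \cite{DKK16,Li17}. The lower bound is in the low-degree framework \cite{Hop18,KWB19}.

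\section{Definitions}

For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the spectral, Frobenius and entrywise $\ell_1$ norms. We write $A_{I,J}$ for a submatrix, with a dot for all rows or all columns. Throughout, $d\ge3$, $T$ is the support of $\mu$, and $\eps$ is at most a small absolute constant. We put
\[
\beta=\eps\log(1/\eps),\qquad \eta=\sqrt{\eps\beta}=\eps\sqrt{\log(1/\eps)} .
\]

\begin{definition}[$\eps$-corruption]
To form an $\eps$-corrupted set of samples from $D$, an adversary looks at independent samples from $D$ and replaces at most an $\eps$-fraction of them by arbitrary points. We write $\Sbad$ for the replaced indices and $\Sgood$ for the others.
\end{definition}

\begin{definition}[Dilution]
To form an $(\eps,\gamma)$-diluted set of samples of scale $n$ from $D$, the adversary fixes $n_0\in[n,2n]$ and produces an $\eps$-corrupted set of $n_0$ samples. Then $N$ is drawn uniformly from $\{1,\dots,\lceil\gamma n\rceil\}$, and $N$ fresh samples from $D$ are added. We receive all the points in random order.
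\end{definition}

A diluted set is still $\eps$-corrupted, and the adversary knows in advance that it will be diluted. For $k^{-1/2}\le\gamma\le1/4$ and $R\in[1,\infty]$, let
\[
n_\star=\min\left\{\frac{k^{6/5}}{\gamma^{8/5}\eps^4},\ \frac{kR^2}{\gamma^2\eps^6}\right\}\log d .
\]

\begin{theorem}\label{thm:main}
For every $\xi\in(0,1]$ there are a constant $C_\xi$ and a polynomial time algorithm with the following guarantee. Let $\mu$ be $k$-sparse with $\|\mu\|_2\le R$, and let $n\ge C_\xi n_\star^{1+\xi}$. Given $n,k,\eps$ and an $(\eps,\gamma)$-diluted set of samples of scale $n$ from $\normal(\mu,I)$, the algorithm outputs $\muhat$ such that $\|\muhat-\mu\|_2=O(\eta)$, except with probability $C_\xi n^{-\xi/25}$.
\end{theorem}

The algorithm does not need to know $\gamma$ or $R$.

\begin{corollary}\label{cor:huber}
Under the same conditions on $\mu$ and $n$, there is a polynomial time algorithm that takes $2n$ samples from $P_\alpha=(1-\alpha)\normal(\mu,I)+\alpha Q$ and has the following guarantee. For every $Q$, the probability that its error exceeds $O(\eta)$, averaged over $\alpha\in[(1-\gamma)\eps,\eps]$, is $O_\xi(n^{-\xi/25})$.
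\end{corollary}

By Markov's inequality, the algorithm succeeds with probability $1-o(1)$ at all but an $o(1)$ fraction of the rates.

\begin{theorem}\label{thm:lower}
Fix $\eps\le1/10$. There is $c>0$ such that the following holds for all large $k$. Let $d\ge k^3$, $k^{-1/2}\le\gamma\le1/4$, $R\ge1$, $1\le D\le k^{1/5}$, and
\[
n\le\frac cD\min\left\{\frac{k^{10/9}}{\gamma^{16/9}},\ \frac{kR^2}{\gamma^2}\right\}.
\]
There is a random pair $(\mu,Q)$, with $\mu$ $k$-sparse and $\|\mu\|_2\le R$, such that every $\alpha\in[(1-\gamma)\eps,\eps]$ has a fixed set of coordinates $J_\alpha$ with $\|\mu_{J_\alpha}\|_2=1$ and the following property. Let $\mathbb P_1$ be the law of $n$ samples from $P_\alpha$. Let $\mathbb P_0$ be the same law with the coordinates in $J_\alpha$ replaced by independent standard Gaussians. Then every polynomial $f$ of degree at most $D$ satisfies
\[
|\E_{\mathbb P_1}f-\E_{\mathbb P_0}f|^2\le\frac2k\,\mathrm{Var}_{\mathbb P_0}f .
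\]
\end{theorem}

An estimator would solve one of these testing problems. Suppose it has error at most $1/4$ with probability $2/3$, on average over $\alpha$, for every $(\mu,Q)$. Then it does so on the random instance at some fixed $\alpha$. Let $u$ be the normalized restriction of its output to $J_\alpha$, and take the median of $\langle u,X\rangle$ over $O(\log k)$ fresh samples. With high probability, this median exceeds $1/2$ under $\mathbb P_1$ when the estimator succeeds, and is close to zero under $\mathbb P_0$.

\section{Preliminaries}

Until Section \ref{sec:lower} we fix $\xi$, assume that $n$ is large in terms of $\xi$, and set
\[
K=n^{\xi/25},\qquad \ell=\log(nd),\qquad \lambda=K^2\sqrt{n\ell}/\eps,\qquad \kappa=\lfloor\eps^2n/\ell\rfloor .
\]
The hypothesis of Theorem \ref{thm:main} gives $n\ge K^{11}n_\star$, and therefore
\begin{equation}\label{eq:params}
n/\ell\ge K^{10}n_\star/\log d,\qquad K^3n\log d\le\lambda^2\le n^2/k,\qquad k\le\kappa/2 .
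\end{equation}
We write $a\lessapprox b$ if $a\le(\log n)^{C}b$ for a constant $C$ that depends only on $\xi$.

\subsection{Two reductions}\label{sec:reductions}

We first make the data bounded. Draw $u$ uniformly from $[1/4,3/4]$. From each coordinate $j$ subtract $n\lfloor \mathrm{med}_j/n+u\rfloor$, where $\mathrm{med}_j$ is its sample median, and clip the result to $[-2n,2n]$. The subtracted vector is added back at the end.

Except with probability $e^{-\Omega(n)}$, every median is within $1$ of $\mu_j$. Hence, except with probability $O(k/n)=O(1/K)$, we subtract exactly $n\lfloor\mu_j/n+u\rfloor$ for every $j$ and clip no clean entry. This number does not depend on the data, and it is zero when $|\mu_j|<n/4$. So, after replacing $R$ by $3R$, we may assume that $\|\mu\|_\infty\le n$ and that the outliers have entries in $[-2n,2n]$.

Next, split the range of $N$ into intervals of length between $\gamma n/(3K)$ and $\gamma n/K$, and condition on the interval that contains $N$. Regard the fresh samples that precede this interval as part of the corrupted set. We may thus assume that the input consists of an $\eps$-corrupted \emph{base} of $n_0\ge n$ points and $N$ fresh samples, where $N$ is uniform on $[m]$ and
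\[
\gamma n/(3K)\le m\le n/K,\qquad n_0+m\le3n .
\]

\subsection{Concentration inequalities}

Call a matrix $G$ with $d$ columns \emph{regular} if its entries lie in $[-n,n]$ and $\|G_{\cdot,J}\|^2\le C_0(n+|J|\log d)$ for all $J\subseteq[d]$, where $C_0$ is a large absolute constant. A matrix with at most $16n$ rows and i.i.d.\ centered Gaussian entries of variance at most $2$ is regular except with probability $e^{-\Omega(n)}$. This follows from the usual tail bound for the largest singular value and a union bound over $J$. Since $a\mapsto\|G\,\mathrm{diag}(a)G^T\|$ is convex, a regular matrix satisfies
\begin{equation}\label{eq:regular}
\|G\,\mathrm{diag}(a)^{1/2}\|^2\le C_0\big(n+\lceil\|a\|_1\rceil\log d\big)\qquad\text{for all }a\in[0,1]^d .
\end{equation}

Let $S_{n',\eps}$ be the set of probability vectors in $\R^{n'}$ with entries at most $1/((1-\eps)n')$. For $\Pi\succeq0$ write $\|x\|_\Pi^2=x^T\Pi x$. We use two families of test matrices:
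\[
\cT_1=\{vv^T:\|v\|_2\le1,\ \|v\|_0\le\kappa\},\qquad
\cT_2=\{\Pi\succeq0:\tr\,\Pi\le1,\ \|\Pi\|_1\le\sqrt\kappa\}.
\]

\begin{lemma}\label{lem:conc}
Except with probability $O(1/n)$, for all $N\in[m]$, $w\in S_{n_0+N,\eps}$ and $\Pi\in\cT_1\cup\cT_2$,
\[
\Big|\sum_{i\in\Sgood}w_i\|X_i-\mu\|_\Pi^2-\tr\,\Pi\Big|=O(\beta),\qquad
\Big\|\sum_{i\in\Sgood}w_i(X_i-\mu)\Big\|_\Pi=O(\eta).
\]
\end{lemma}

The proof is standard and appears in Appendix \ref{app:conc}.

\section{Stable rescaling of rows and columns}\label{sec:scaling}

This section is deterministic. Let $A$ have $16n$ rows, at most $n^3$ columns, and entries in $[-4n,4n]$. Let $r$ be a vector indexed by the columns, with entries in $[0,O_\xi(\log n)]$. Let $1\le M\le n^2$ and $V\ge1$, and let $t$ be the least odd integer above $5\log_2n$. For a vector $x$ write $D_x=\mathrm{diag}(e^{-x_i})$. Consider the program
\begin{equation}\label{eq:program}
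\min_{p,s}\ \ \frac{\|p\|_2^2}{n}+\frac{\|s-r\|_2^2}{M}+\frac1t\tr\big((Z^TZ)^t\big),\qquad Z=\frac{D_pAD_s}{\sqrt V}.
\end{equation}
We put $q=s-r$ and $U=U(Z)=Z(Z^TZ)^{(t-1)/2}$. We will use the scalar inequality
\begin{equation}\label{eq:scalar}
x^{2t-2}\le4x^{2t}+4^{1-t}.
\end{equation}

\begin{lemma}\label{lem:basic}
The last term of \eqref{eq:program} is convex in $(p,s)$. The unique minimizer satisfies
\begin{equation}\label{eq:kkt}
p_i=n\|U_{i,\cdot}\|_2^2,\qquad q_j=M\|U_{\cdot,j}\|_2^2 .
\end{equation}
Moreover, $\|U\|_F\lessapprox1$, $\|Z\|\le2$, $\|q\|_2^2\lessapprox M$, and $0\le p_i,q_j\le O(\log n)$.
\end{lemma}

\begin{proof}
Let $D,E$ be positive diagonal matrices and let $\|\cdot\|_{2t}$ be the Schatten norm. H\"older's inequality gives
\[
\|D^{1/2}ZE^{1/2}\|_{2t}^{2t}=\tr\big((DZE\cdot Z^T)^t\big)\le\|DZE\|_{2t}^t\|Z\|_{2t}^t .
\]
So the last term is midpoint log-convex, and hence convex. Its derivatives in $p_i$ and $s_j$ are $-2\|U_{i,\cdot}\|_2^2$ and $-2\|U_{\cdot,j}\|_2^2$, which gives \eqref{eq:kkt}.

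Taking $s=r$ and all $p_i=4\log n$ shows that the minimum is $O(\log^2n)$. This bounds $\|q\|_2$, $\|U\|_F$ and $\|Z\|$. Finally, $\|U_{i,\cdot}\|_2\le2^t\|Z_{i,\cdot}\|_2\le n^{O(1)}e^{-p_i}$, so \eqref{eq:kkt} forces $p_i=O(\log n)$. The same argument applies to $q_j$.
\end{proof}

The next lemma compares two inputs. It measures the change in the matrix only at the first solution, which will let us use independence.

\begin{lemma}\label{lem:stable}
Let $(p,s)$ and $(p',s')$ solve \eqref{eq:program} for $(A,r)$ and $(A',r')$. Let $\widehat Z=D_pA'D_s/\sqrt V$ and $\zeta=\|U(\widehat Z)-U(Z)\|_F$. Then
\[
\frac Mn\|p'-p\|_2^2+\|s'-s\|_2^2\lessapprox\|r'-r\|_2^2+M\zeta^2 .
\]
\end{lemma}

\begin{proof}
Let $g(U)$ list the squared row norms of $U$ and then its squared column norms. Write $\widehat U=U(\widehat Z)$, let $U'$ belong to the second solution, and let $x=(p'-p,s'-s)$. The gradient of the convex last term for $A'$ is monotone, so $\langle g(U')-g(\widehat U),x\rangle\le0$. By \eqref{eq:kkt}, this means
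\[
\frac{\|p'-p\|_2^2}n+\frac{\langle q'-q,s'-s\rangle}M\le\langle g(\widehat U)-g(U),x\rangle .
\]
Let $\zeta_i$ be the norm of row $i$ of $\widehat U-U$. Row $i$ contributes at most $|p_i'-p_i|(2\|U_{i,\cdot}\|_2\zeta_i+\zeta_i^2)$ to the right side, and similarly for columns. Lemma \ref{lem:basic} gives $\|U_{i,\cdot}\|_2^2\lessapprox1/n$, $\|U_{\cdot,j}\|_2^2\lessapprox1/M$ and $\|x\|_\infty\lessapprox1$. By Cauchy--Schwarz, the right side is
\[
\lessapprox\zeta\left(\frac{\|p'-p\|_2}{\sqrt n}+\frac{\|s'-s\|_2}{\sqrt M}\right)+\zeta^2 .
\]
Also $2\langle q'-q,s'-s\rangle\ge\|s'-s\|_2^2-\|r'-r\|_2^2$. Rearranging proves the lemma.
\end{proof}

\begin{lemma}\label{lem:rankone}
Let $U=U(Z)$ for any matrix $Z$. If $\|a\|_2\|b\|_2\le1/(8t)$, then
\[
\|U(Z+ab^T)-U\|_F\le8t\big(\|b\|_2\|U^Ta\|_2+\|a\|_2\|Ub\|_2\big)+2^{-t}.
\]
\end{lemma}

\begin{proof}
Let $Y=\left(\begin{smallmatrix}0&Z\\Z^T&0\end{smallmatrix}\right)$, and define $\widehat Y$ in the same way from $Z+ab^T$. Since $t$ is odd, the off-diagonal blocks of $Y^t$ are $U$ and $U^T$. It suffices to bound $z=\|\widehat Y^t-Y^t\|_F$.

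Write $\widehat Y-Y=\rho(u_1u_2^T+u_2u_1^T)$, where $\rho=\|a\|_2\|b\|_2$ and $u_1,u_2$ are the unit vectors along $(a,0)$ and $(0,b)$. Let $\tau$ be the largest of the four numbers $\|Y^{t-1}u_i\|_2$, $\|\widehat Y^{t-1}u_i\|_2$. By Jensen's inequality, $\|Y^ju_i\|_2\le\tau^{j/(t-1)}$ for $0\le j\le t-1$, and likewise for $\widehat Y$. The identity
\[
\widehat Y^t-Y^t=\sum_{j=0}^{t-1}Y^j(\widehat Y-Y)\widehat Y^{t-1-j}
\]
then gives $z\le2t\rho\tau$. By \eqref{eq:scalar}, $\tau\le2\max_i\|Y^tu_i\|_2+2z+2^{1-t}$. Since $4t\rho\le1/2$, we obtain $z\le8t\rho\max_i\|Y^tu_i\|_2+2^{-t}$.
\end{proof}

\section{An algorithm for screening coordinates}

Algorithm \ref{alg:screen} finds a small set of candidate coordinates. It makes two noisy copies of the data, using $A$ for second moments and $B$ for column sums. The number $e^{-2r_j}$ is the weight that coordinate $j$ still has.

\begin{algorithm}[htb]
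\begin{algorithmic}[1]
\Function{Screen}{$X_1,X_2,\dots$}
\State Add \emph{padding rows} drawn from $\normal(0,I)$ to get a matrix $X$ with $16n$ rows.
\State Let $A=X+W$ and $B=X-W$, where $W$ has i.i.d.\ standard Gaussian entries.
\State (Round zero.) Put each column in $J_0$ independently with probability $1/(kK)$.
\State Let $w\in[0,1]^{16n}$ be closest to $\one$ subject to $|(B^Tw)_j|\le\lambda$ for all $j\in J_0$.
\State Let $\sigma=B^Tw$. Delete the columns with $|\sigma_j|\le\lambda$, and set $r_j=0$ for the others.
\State Abort if $w$ does not exist or more than $K^2nk$ columns remain.
\For{$M=nk,\ nk/K,\ nk/K^2,\dots$ as long as $M\ge Kn^2/\lambda^2$}
\State Solve \eqref{eq:program} with $V=M\lambda^2/n$. Let $w_i=e^{-2p_i}$ and $\sigma=B^Tw$.
\State Add $2\log n\cdot\big(1-q_j-e^{-s_j}|\sigma_j|/\lambda\big)_+$ to each $r_j$.
\EndFor
\State \Return $\cC=\{j:r_j\le1\}$
\EndFunction
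\end{algorithmic}
\caption{Finding candidate coordinates}
\label{alg:screen}
\end{algorithm}

There are $O(1/\xi)$ rounds, and $Kk\le M\le nk$ in each of them by \eqref{eq:params}.

\subsection{Coupling the runs}

We define the runs for all $N\in[m]$ on one probability space. Let $F=\{1,\dots,16n-n_0\}$ index the rows outside the base. Let $X^0$ consist of the base together with independent $\normal(0,I)$ rows on $F$, and let $A^0=X^0+W$ and $B^0=X^0-W$. \emph{Run $N$} uses
\[
A^N=A^0+\one_{[N]}\mu^T,\qquad B^N=B^0+\one_{[N]}\mu^T,
\]
and all runs use the same $J_0$. Up to the order of the rows, which does not affect the algorithm, this is the correct law for the input with $N$ fresh samples. The padding rows of run $N$ are $F\setminus[N]$, and there are at least $13n$ of them. The columns outside $T$ are the same in every run. The rows of $A^0_{F,\cdot}$ and $B^0_{F,\cdot}$ are independent $\normal(0,2I)$ vectors, and they are independent of the base rows.

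Let $\cC_N$ be the output of run $N$, and let $\pi_j=\frac1m|\{N\in[m]:j\notin\cC_N\}|$.

\begin{theorem}\label{thm:screen}
There is an event $\cE$ of probability $1-O(1/K)$ on which no run aborts and $|\cC_N|\le\kappa/2$ for every $N$, and such that
\[
\E\Big[\sum_j\min(\mu_j^2,1)\,\pi_j^2\ \Big|\ \cE\Big]\lessapprox\frac{k\lambda^2}{m^2}.
\]
\end{theorem}

We take $\cE$ to be the event that the following all hold.
\begin{enumerate}
\item The matrices $A^0_{F,\cdot}$, $B^0_{F,\cdot}$ and $W_{F^c,\cdot}$ are regular, and so is the matrix of centered clean base points.
\item Every column sum of $B^0_{F,\cdot}$ lies in $[-\lambda,\lambda]$, and $J_0\cap T=\emptyset$.
\item At most $K^2nk/2$ columns outside $T$ survive round zero.
\end{enumerate}

The first two conditions fail with probability $O(1/K)$. Under the second, $w=\one_F$ is feasible in round zero, and the optimal $w$ does not depend on $N$.

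For the third condition we use the sampling lemma. Fix the matrices and condition on $J_0\cap T=\emptyset$. Call $j\notin T$ a violator if the optimum for $J_0\setminus\{j\}$ violates constraint $j$. This event is independent of whether $j\in J_0$. By Carath\'eodory's theorem the optimum for $J_0$ is determined by at most $16n$ constraints, so $J_0$ contains at most $16n$ violators. The expected number of violators is therefore at most $16nkK$. Every surviving column outside $T$ is a violator, so Markov's inequality gives $\Pr[\cE]=1-O(1/K)$.

For the rest of this section we condition on $\cE$. The conditional law is invariant under changing the sign of a row of $A^0_{F,\cdot}$. It is also invariant under permuting the rows of $A^0_{F,\cdot}$ and $B^0_{F,\cdot}$ together.

It is convenient for all runs to have the same columns. In the \emph{modified} run, a column $j\in T$ that round zero would delete is kept, with initial value $r_j=h$. Here $h=C'_\xi\log n$ for a large constant $C'_\xi$.

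\begin{lemma}\label{lem:modified}
On the columns of the true run, the final values of $r_j$ in the true and modified runs differ by at most $1$.
\end{lemma}

\begin{proof}
In the true run, regard each deleted column of $T$ as a zero column with $r_j=h$. This does not affect the other variables. In each round, the two runs then satisfy $\|\widehat Z-Z\|_F\le n^{O(1)}e^{-h}$ in the notation of Lemma \ref{lem:stable}, and so $\zeta\le t3^t\|\widehat Z-Z\|_F\le n^{O(1)}e^{-h}$. That lemma and the update rule show that a discrepancy $\delta$ between the vectors $r$ grows to at most $n^{O(1)}(\delta+e^{-h})$ in one round. The initial discrepancy is zero and there are $O(1/\xi)$ rounds.
\end{proof}

The same estimate shows that it is enough to solve \eqref{eq:program} to inverse polynomial accuracy, which the ellipsoid method does in polynomial time. From now on, all runs are modified runs.

\subsection{A single run}

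\begin{lemma}\label{lem:single}
In every run, the round with parameter $M$ begins with $\sum_je^{-2r_j}\le K^2M$ and ends with $\sum_je^{-2r_j}\lessapprox M$. In this round,
\begin{equation}\label{eq:single}
\|D_pBD_s\|^2=O(V),\qquad\|D_s\mu\|_2^2=O(V/n).
\end{equation}
In every round, including round zero, the average of $w_i$ over the padding rows is at least $1/2$.
\end{lemma}

\begin{proof}
The initial bound holds for $M=nk$ by the definition of $\cE$. Suppose it holds at the start of a round. By \eqref{eq:params} and \eqref{eq:regular}, every regular $G$, restricted to the remaining columns, satisfies
\begin{equation}\label{eq:noise}
\|GD_s\|^2\le\|GD_r\|^2=O(n+K^2M\log d)=O(V/K).
\end{equation}
This applies to $W$ up to a constant factor. Since $B=A-2W$ and $\|Z\|\le2$, we get the first part of \eqref{eq:single}. Hence $\|D_s\sigma\|_2^2=O(nV)=O(M\lambda^2)$. We also have $\|q\|_2^2\lessapprox M$. So all but $\lessapprox M$ columns satisfy $q_j+e^{-s_j}|\sigma_j|/\lambda\le1/2$, and the weights of those columns shrink by a factor of at least $n^2$. The total weight after the round is $\lessapprox M$. This is at most $K^2(M/K)$, as the next round requires.

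Let $\Gamma$ be the set of all rows that are not outliers, and let $P=(Z^TZ)^{(t-1)/2}$. By \eqref{eq:scalar} and Lemma \ref{lem:basic}, $\|P\|_F^2\lessapprox1$ and $\|P_{T,\cdot}\|_F^2\lessapprox k/M\le1/K$. The block $A_{\Gamma,T^c}$ is pure noise, so \eqref{eq:noise} gives
\[
\|U_{\Gamma,\cdot}\|_F\le\|Z_{\Gamma,T^c}\|\,\|P\|_F+\|Z\|\,\|P_{T,\cdot}\|_F\lessapprox K^{-1/2}.
\]
By \eqref{eq:kkt}, $\sum_{i\in\Gamma}p_i\lessapprox n/K$. This proves the claim about the padding rows. It also shows that at least $n/2$ clean base rows have $p_i\le1$. On those rows $A$ equals $\one\mu^T$ plus noise, so $\|Z\|\le2$ and \eqref{eq:noise} give the second part of \eqref{eq:single}.

In round zero, $\|\one-w\|_2^2\le\|\one-\one_F\|_2^2\le3n$. So the average of $1-w_i$ over the padding rows is at most $\sqrt{3/13}<1/2$.
\end{proof}

The weights of the padding rows of run $N$ are exchangeable. We apply Hoeffding's inequality for sampling without replacement and a union bound. Except with probability $n^{-\omega(1)}$, every round of every run $N$ satisfies
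\begin{equation}\label{eq:drift}
\sum_{N<i\le N+\Delta}w_i\ge\Delta/4\qquad\text{whenever }\log^2n\le\Delta\le m .
\end{equation}

\subsection{Comparing two runs}

Fix a round with parameter $M$. Unprimed symbols refer to run $N$ and primed symbols to run $N+\Delta$. We write $r$ for the input of the round and $r^+$ for its output. Let $I=\{N+1,\dots,N+\Delta\}$, let $\bar s$ be the entrywise maximum of $s$ and $s'$, and let $\mubar_j=\min(|\mu_j|,\lambda)$. With $\zeta$ as in Lemma \ref{lem:stable}, put
\[
\Psi_{N,\Delta}=\|r'-r\|_2^2+M\zeta^2 .
\]

\begin{lemma}\label{lem:two}
The following hold.
\begin{enumerate}
\item[(a)] $\E[M\zeta^2]\lessapprox k\Delta/n$.
\item[(b)] $\sigma'-\sigma=\big(\sum_{i\in I}w_i\big)\mu+y$, where $\|D_{\bar s}y\|_2^2\lessapprox\lambda^2\Psi_{N,\Delta}$.
\item[(c)] Let $L$ be the set of $j\in T$ with $r_j^+>0$ or $(r')^+_j>0$. Then
\[
\|(r')^+-r^+\|_2^2\lessapprox\Psi_{N,\Delta}+\frac\Delta\lambda\sum_{j\in L}\mubar_j .
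\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\widehat Z=Z+ab^T$, where $a=D_p\one_I$ and $b=D_s\mu/\sqrt V$. Here $\|a\|_2^2\le\Delta\le n/K$, and $\|b\|_2^2=O(1/n)$ by \eqref{eq:single}. So Lemma \ref{lem:rankone} applies. Since $b$ is supported on $T$,
\[
\|Ub\|_2^2\le\|U_{\cdot,T}\|_F^2\|b\|_2^2\lessapprox\frac k{Mn}.
\]
Each $i\in I$ is a padding row of run $N$. Changing the sign of row $i$ of $A^0$ preserves the conditional law. In run $N$ it changes neither $B$ nor the objective \eqref{eq:program}, so it leaves $p,s,r$ unchanged in every round. It changes the sign of $U_{i,\cdot}$ and fixes the other rows of $U$. The cross terms in $\|U^Ta\|_2^2$ therefore have mean zero, and \eqref{eq:kkt} gives
\[
\E\|U^Ta\|_2^2=\E\sum_{i\in I}e^{-2p_i}p_i/n\le\Delta/n .
\]
Thus $\E\zeta^2\lessapprox\Delta/n^2+k\Delta/(Mn)$. Part (a) follows because $M\le nk$.

(b) The identity holds with $y=(B')^T(w'-w)$. Write $w'-w=(D_p+D_{p'})(e^{-p'}-e^{-p})$, with entrywise exponentials. By \eqref{eq:single}, $\|D_{p'}B'D_{s'}\|=O(\sqrt V)$. Also
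\[
\|D_pB'D_s\|\le\|D_pBD_s\|+\sqrt V\|a\|_2\|b\|_2=O(\sqrt V).
\]
So $\|D_{\bar s}y\|_2^2=O(V\|p'-p\|_2^2)$. Now use $V=\lambda^2M/n$ and Lemma \ref{lem:stable}.

(c) Since $q_j\ge0$, the update is unchanged if we replace $e^{-s_j}|\sigma_j|/\lambda$ by $z_j=\min(1,e^{-s_j}|\sigma_j|/\lambda)$. This quantity is $1$-Lipschitz in $s_j$. Moving both $s_j$ and $s_j'$ to $\bar s_j$ and using (b), we get
\[
|z_j'-z_j|\le|s_j'-s_j|+e^{-\bar s_j}|y_j|/\lambda+\min(1,\Delta|\mu_j|/\lambda).
\]
The square of the last term is at most $\Delta\mubar_j/\lambda$, and it vanishes outside $T$. The coordinates in $T\setminus L$ contribute nothing to the left side of (c). Sum over the other coordinates, and apply (b) and Lemma \ref{lem:stable}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:screen}}

At the end of a given round, let $r^N$ be the vector $r$ of run $N$, and let $a_j=|\{N\in[m]:r_j^N>0\}|$. We prove two statements together by induction on the rounds:
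\begin{align}
\E\sum_{j\in T}\mubar_j^2a_j^2&\lessapprox k\lambda^2,\label{eq:indA}\\
\E\sum_{N=1}^{m-\Delta}\|r^{N+\Delta}-r^N\|_2^2&\lessapprox k\Delta\qquad\text{for all }\Delta\ge1 .\label{eq:indB}
\end{align}
There are $O(1/\xi)$ rounds, so the accumulated factors remain polylogarithmic. The sum in \eqref{eq:indA} is always at most $n^{O(1)}$, so we may assume \eqref{eq:drift} when bounding it. For $j\in T$, let $\Delta_j=\lambda\log^2n/\mubar_j$, and note that $\Delta_j\ge\log^2n$.

\paragraph{Round zero}
The weights are the same in all runs, so $\sigma_j$ is a constant plus $\mu_j\sum_{i\le N}w_i$. This is monotone in $N$. For $j\in T$, the runs with $|\sigma_j|\le\lambda$ therefore form an interval, which has length $O(\Delta_j)$ by \eqref{eq:drift}. This proves \eqref{eq:indA}. Each $j\in T$ has $r_j^{N+\Delta}\ne r_j^N$ for at most $2\Delta$ values of $N$, and the other coordinates never differ. This proves \eqref{eq:indB}.

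\paragraph{The inductive step for \eqref{eq:indA}}
The induction hypothesis and Lemma \ref{lem:two}(a) give
\begin{equation}\label{eq:Psi}
\E\sum_N\Psi_{N,\Delta}\lessapprox k\Delta .
\end{equation}
Let $E_j$ be the set of runs in which $r_j$ first becomes positive in the current round. In such a run, $s_j=q_j<1$ and $|\sigma_j|\le e\lambda$. Call a pair $N,N+\Delta\in E_j$ \emph{far} if $\Delta\ge\Delta_j$. For a far pair we have $\bar s_j<1$, and Lemma \ref{lem:two}(b) and \eqref{eq:drift} give
\[
|y_j|\ge\Delta\mubar_j/4-2e\lambda\ge\Delta\mubar_j/8 .
\]
Let $f_j$ be the number of far pairs in $E_j$. Summing over all pairs of runs,
\[
\sum_{j\in T}\mubar_j^2f_j\le O(1)\sum_{N,\Delta}\frac{\|D_{\bar s}y\|_2^2}{\Delta^2}\lessapprox\lambda^2\sum_{N,\Delta}\frac{\Psi_{N,\Delta}}{\Delta^2}.
\]
By \eqref{eq:Psi}, the expectation of the right side is $\lessapprox k\lambda^2\sum_{\Delta\le m}1/\Delta\lessapprox k\lambda^2$. Counting pairs gives $|E_j|^2\le2f_j+(2\Delta_j+1)|E_j|$, so $|E_j|^2=O(f_j+\Delta_j^2)$. Since $\mubar_j\Delta_j\lessapprox\lambda$ and $a_j$ increases by $|E_j|$, we obtain \eqref{eq:indA} at the end of the round.

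\paragraph{The inductive step for \eqref{eq:indB}}
Sum Lemma \ref{lem:two}(c) over $N$. Coordinate $j$ lies in $L$ for at most $2a_j$ values of $N$, where $a_j$ is now the count at the end of the round. Cauchy--Schwarz and \eqref{eq:indA} give $\E\sum_j\mubar_ja_j\lessapprox k\lambda$. Together with \eqref{eq:Psi}, this proves \eqref{eq:indB}.

\paragraph{Conclusion}
By Lemma \ref{lem:modified}, a coordinate $j\in T$ that ends the modified run with $r_j=0$ belongs to $\cC_N$. So $\pi_j\le a_j/m$, and \eqref{eq:indA} gives the bound in the theorem. The last round has $M<K^2n^2/\lambda^2=O(\kappa/K^2)$. Lemmas \ref{lem:modified} and \ref{lem:single} then give $|\cC_N|\le\kappa/2$. \qed

\section{An algorithm for robust sparse mean estimation}

\subsection{The separation oracle}

We return to the $n_0+N$ input points. For weights $w$, let $\mu_w$ and $\Sigma_w$ be the weighted mean and covariance, and let $J(w)$ index the $k$ largest entries of $\mu_w$ in absolute value. Let $\cT(w)$ consist of $\cT_2$ and of all $vv^T$ with $\|v\|_2\le1$ and $v$ supported on $\cC_N\cup J(w)$. We assume that $\cE$ and the event of Lemma \ref{lem:conc} hold. In particular, $\cT(w)\subseteq\cT_1\cup\cT_2$.

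\begin{lemma}\label{lem:weights}
In polynomial time we can find $w\in S_{n_0+N,\eps}$ such that every $\Pi\in\cT(w)$ satisfies
\[
\sum_{i\in\Sbad}w_i\|X_i-\mu\|_\Pi^2=O(\beta),\qquad\|\mu_w-\mu\|_\Pi=O(\eta).
\]
\end{lemma}

\begin{proof}
Take any $w\in S_{n_0+N,\eps}$ and $\Pi\in\cT(w)$, and let $b$ be the sum on the left. The outliers have total weight $O(\eps)$, so Lemma \ref{lem:conc} and Cauchy--Schwarz give $\|\mu_w-\mu\|_\Pi^2=O(\eta^2+\eps b)$. Define the linear function
\[
\phi(w')=\sum_iw_i'\|X_i-\mu_w\|_\Pi^2-\tr\,\Pi ,
\]
and let $w^*$ be uniform on $\Sgood$. Expanding around $\mu$ and using Lemma \ref{lem:conc} again,
\[
\phi(w)=\langle\Sigma_w-I,\Pi\rangle=b\pm O(\beta+\eps b),\qquad\phi(w^*)\le O(\beta+\eps b).
\]
We can maximize $\langle\Sigma_w-I,\Pi\rangle$ over $\cT(w)$ with one eigenvalue computation and one semidefinite program. If the maximum is at most a large constant times $\beta$, then $b=O(\beta)$ for every $\Pi$, and we return $w$. Otherwise the maximizer gives $\phi(w)\ge\phi(w^*)+\beta$. The coefficients of $\phi$ are $n^{O(1)}$, so $\phi$ separates $w$ from a ball of radius $n^{-O(1)}$ around $w^*$. The ellipsoid method therefore returns some $w$ after polynomially many steps.
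\end{proof}

\subsection{Averaging over the runs}

Let $w^N$ be the weights found in run $N$. The family $\cT_2$ directly controls any $\sqrt\kappa$ coordinates, but screening may lose many more than that. The next lemma shows that only the overlap between the losses of two runs matters.

\begin{lemma}\label{lem:average}
Fix $T_1\subseteq T$ and let $H_N=T_1\setminus\cC_N$. Then $\|(\mu_{w^N}-\mu)_{H_N}\|_2=O(\eta)$ for all but a $\big(\sum_{j\in T_1}\pi_j^2/\sqrt\kappa\big)^{1/2}$ fraction of $N\in[m]$.
\end{lemma}

\begin{proof}
The clean points contribute $O(\eta)$ by Lemma \ref{lem:conc}. It remains to bound
\[
x_N=\Big\|\sum_{i\in\Sbad}w_i^N(X_i-\mu)_{H_N}\Big\|_2 .
\]
Let $\mathcal B=\{N:x_N>C_1\eta\}$ for a large constant $C_1$, and suppose $\mathcal B$ is larger than the stated fraction. Let $N,N'$ be independent and uniform on $\mathcal B$. Then
\[
\E|H_N\cap H_{N'}|\le(m/|\mathcal B|)^2\sum_{j\in T_1}\pi_j^2\le\sqrt\kappa .
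\]
Choose a unit vector $v_N$ supported on $H_N$ such that $x_N=\sum_{i\in\Sbad}w_i^Nz_{i,N}$, where $z_{i,N}=\langle v_N,X_i-\mu\rangle$.

The outliers are the same in all runs, so we may test $v_N$ against the weights of run $N'$. Split $v_N$ into its part on $\cC_{N'}$ and a remainder $u$, which is supported on $H_N\cap H_{N'}$. The matrix $uu^T/(1+|H_N\cap H_{N'}|/\sqrt\kappa)$ lies in $\cT_2$. Applying Lemma \ref{lem:weights} to the two parts gives
\[
\sum_{i\in\Sbad}w_i^{N'}z_{i,N}^2\le O(\beta)\left(1+\frac{|H_N\cap H_{N'}|}{\sqrt\kappa}\right).
\]
Let $\bar w_i=\E w_i^{N'}$. Taking expectations, $\E\sum_{i\in\Sbad}\bar w_iz_{i,N}^2=O(\beta)$. Now apply Cauchy--Schwarz over the outliers with $\bar w_i>0$, and use $w_i^N\le2/n$:
\[
(\E x_N)^2\le\Big(\E\sum_i\frac{w_i^N}{\bar w_i}\Big)\Big(\E\sum_iw_i^N\bar w_iz_{i,N}^2\Big)\le|\Sbad|\cdot\frac2n\cdot O(\beta)=O(\eta^2).
\]
This contradicts the definition of $\mathcal B$ if $C_1$ is large enough.
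\end{proof}

\subsection{Putting it all together}

The full algorithm preprocesses the data as in Section \ref{sec:reductions}, runs \textsc{Screen}, and computes the weights $w$ of Lemma \ref{lem:weights}. Its estimate $\muhat$ is $\mu_w$ with the entries outside $J=J(w)$ set to zero.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\theta^2=K^8\ell/(\eps^2\gamma^2n)$. By Theorem \ref{thm:screen} and Markov's inequality, except with probability $O(1/K)$ the events above hold and
\begin{equation}\label{eq:lost}
\sum_j\min(\mu_j^2,1)\pi_j^2\le k\theta^2 .
\end{equation}
Fix such an outcome, so that only $N$ is random.

Let $\delta=\mu_w-\mu$, let $T_1\subseteq T$, and let $T_0=T\setminus T_1$. By the choice of $J$, we have $\|(\mu_w)_{T\setminus J}\|_2\le\|(\mu_w)_{J\setminus T}\|_2\le\|\delta_J\|_2$. Split $T\setminus J$ into its parts in $\cC_N$, in $H_N$ and in $T_0\setminus\cC_N$, and write $\mu=\mu_w-\delta$ on the first two. This gives
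\begin{equation}\label{eq:error}
\|\muhat-\mu\|_2\le3\|\delta_{\cC_N\cup J}\|_2+\|\delta_{H_N}\|_2+\|\mu_{T_0\setminus\cC_N}\|_2 .
\end{equation}
The first term is $O(\eta)$ by Lemma \ref{lem:weights}. We choose $T_1$ according to which expression attains the minimum in $n_\star$.

\emph{Case 1: $n/\ell\ge K^{10}kR^2\gamma^{-2}\eps^{-6}$.} Take $T_1=\emptyset$. Cauchy--Schwarz and \eqref{eq:lost} give
\[
\E_N\sum_{j\notin\cC_N}\min(\mu_j^2,1)=\sum_j\min(\mu_j^2,1)\pi_j\le3R\sqrt k\,\theta\le3\eps^2/K .
\]
So the sum on the left is at most $\eps^2$ except with probability $3/K$. In that case no lost coordinate has $|\mu_j|\ge1$, and the last term of \eqref{eq:error} is at most $\eps$.

\emph{Case 2: $n/\ell\ge K^{10}k^{6/5}\gamma^{-8/5}\eps^{-4}$.} Let $\nu=\min\{1,\eps^2/(Kk\theta)\}$ and $T_1=\{j:|\mu_j|>\nu\}$. By \eqref{eq:lost},
\[
\E_N\|\mu_{T_0\setminus\cC_N}\|_2^2\le\nu\sum_{j\in T_0}|\mu_j|\pi_j\le\nu k\theta\le\eps^2/K .
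\]
So the last term of \eqref{eq:error} is at most $\eps$ except with probability $1/K$. Also $\sum_{j\in T_1}\pi_j^2\le k\theta^2/\nu^2$. If $\nu=1$, this is at most $K^{-2}$. Otherwise,
\[
\frac1{\sqrt\kappa}\sum_{j\in T_1}\pi_j^2\le\frac{K^2k^3\theta^4}{\eps^4\sqrt\kappa}=O\left(\frac{K^{18}k^3}{\eps^9\gamma^4}\Big(\frac\ell n\Big)^{5/2}\right)\le K^{-2}.
\]
By Lemma \ref{lem:average}, the middle term of \eqref{eq:error} is $O(\eta)$ except with probability $1/K$.
\end{proof}

Case 1 does not use $\cT_2$. In that regime the semidefinite program can be omitted, and the algorithm runs in time $d\cdot\mathrm{poly}(n)$.

\begin{proof}[Proof of Corollary \ref{cor:huber}]
Choose $n'$ uniformly from $\{n+1,\dots,2n\}$, and run the algorithm of Theorem \ref{thm:main} on the first $n'$ samples with parameter $3\eps$. Let $b$ be the number of these samples drawn from $Q$, and let $\psi(n',b)$ be the conditional failure probability. It does not depend on $\alpha$.

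For uniform $\alpha$, every pair $(n',b)$ has probability $O(1/(\gamma\eps n^2))$, because
\[
\int_0^1\binom{n'}b\alpha^b(1-\alpha)^{n'-b}\,d\alpha=\frac1{n'+1}.
\]
By Chebyshev's inequality, $|b-\eps n'|\le2\gamma\eps n'$ except with probability $1/(\gamma^2\eps n)\le1/K$. In this range $b\le3\eps n$, and for each $b$ the possible values of $n'$ lie in an interval of length $8\gamma n$. Cover that interval by $O(1)$ windows $(n_0,n_0+\lceil\gamma n\rceil]$ with $n_0\in[n,2n]$.

With $b$ fixed and $n'$ uniform in a window, the input is a $(3\eps,\gamma)$-diluted set. So $\psi$ has average $O_\xi(1/K)$ on each window. The total failure probability is at most
\[
\frac1K+O\Big(\frac1{\gamma\eps n^2}\Big)\cdot O(\eps n)\cdot O(\gamma n)\cdot O_\xi\Big(\frac1K\Big)=O_\xi\Big(\frac1K\Big).\qedhere
\]
\end{proof}

\section{A computational barrier at every rate}\label{sec:lower}

We now prove Theorem \ref{thm:lower}. The adversary splits $\mu$ into $S$ pieces and cancels each piece at a different rate. An algorithm can find the uncancelled pieces, and can use them to recognize most of the outliers. So the cancellation must approximately survive conditioning on the other pieces.

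\subsection{The construction}

Let
\[
S=\big\lfloor\min\{R^2,(k\gamma^2)^{1/9}\}\big\rfloor,\qquad k'=\lfloor k/S\rfloor,\qquad d'=\lfloor d/S\rfloor,\qquad L=8S^3/\eps .
\]
Fix $S$ disjoint blocks of $d'$ coordinates. For each $s\in[S]$ independently, let $v_s$ be the normalized indicator of a uniformly random $k'$-subset of block $s$. For $A\subseteq[S]$, put
\[
\mu^A=\sum_{s\notin A}v_s-L\sum_{s\in A}v_s .
\]
Let $\mu=\mu^\emptyset$. It is $k$-sparse, and $\|\mu\|_2^2=S\le R^2$.

Choose $\alpha_1,\dots,\alpha_S\in[(1-\gamma)\eps,\eps]$ so that every point of this interval is within $\gamma\eps/S$ of one of them. For $A\ne\emptyset$, let $g(A)=1/\alpha_{\min A}-q$, where $q$ solves the linear equation
\[
q=\sum_{A\ne\emptyset}g(A)L^{-|A|}.
\]
Since $\sum_{A\neq\emptyset}L^{-|A|}\le2S/L$, we have $0\le q\le1/2$ and $g(A)\in[1/(2\eps),2/\eps]$. Define
\[
Q=(1-q)\,\normal(\mu,I)+\sum_{A\ne\emptyset}g(A)L^{-|A|}\,\normal(\mu^A,I).
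\]

\subsection{Proof of Theorem \ref{thm:lower}}

Fix $\alpha$, choose $s$ with $|\alpha-\alpha_s|\le\gamma\eps/S$, and let $J_\alpha$ be block $s$. Set $g(\emptyset)=1/\alpha-q$. Then for every $A\subseteq[S]$, the component $\normal(\mu^A,I)$ has weight $\alpha g(A)L^{-|A|}$ in $P_\alpha$.

On block $s$, a sample equals $zv_s$ plus standard Gaussian noise, where $z\in\{1,-L\}$. Its other coordinates depend on $A$ only through $A'=A\setminus\{s\}$. We have
\[
\E[z\mid A']=\frac{g(A')-g(A'\cup\{s\})}{g(A')+g(A'\cup\{s\})/L},\qquad\E[z^2\mid A']=O(L).
\]
The conditional mean is $O(\gamma/S)$ if $A'=\emptyset$, and it is $O(\gamma)$ otherwise. The second case has probability $O(S/L)=O(S^{-2})$. So if $z,z'$ are independent copies given $A'$, then
\begin{equation}\label{eq:zz}
\E[zz']=O(\gamma^2/S^2),\qquad\E[(zz')^2]=O(L^2),\qquad|zz'|\le L^2 .
\end{equation}

Condition on the sets $A'$ of all $n$ samples and on all coordinates outside block $s$. These have the same law under $\mathbb P_0$ and $\mathbb P_1$. What remains is a Gaussian additive model. For such a model with random signal $Y$, the projection of the likelihood ratio onto polynomials of degree at most $D$ has squared norm $\sum_{j=0}^D\E\langle Y,Y'\rangle^j/j!$, where $Y'$ is an independent copy of $Y$ \cite{KWB19}. Applying this conditionally and using Cauchy--Schwarz gives
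\begin{equation}\label{eq:ld}
|\E_{\mathbb P_1}f-\E_{\mathbb P_0}f|^2\le\mathrm{Var}_{\mathbb P_0}f\cdot\sum_{j=1}^D\frac{\E\langle v_s,v_s'\rangle^j}{j!}\ \E\Big(\sum_{i=1}^nz_iz_i'\Big)^j .
\end{equation}

The overlap $k'\langle v_s,v_s'\rangle$ is hypergeometric. For $i\ge1$, its $i$th factorial moment is at most $((k')^2/d')^i\le2/k$. A set of size $j$ has at most $j!$ partitions, so $\E\langle v_s,v_s'\rangle^j\le(2/k)\,j!/(k')^j$.

By \eqref{eq:zz} and Bernstein's inequality, for $j\le D$,
\[
\Big(\E\Big|\sum_iz_iz_i'\Big|^j\Big)^{1/j}=O\Big(\frac{n\gamma^2}{S^2}+L\sqrt{nD}+L^2D\Big).
\]
We have $nD\le2ckS/\gamma^2$ and $S^9\le k\gamma^2$. So the first two terms are $O(ck/S)$ and $O(\sqrt c\,k/(\eps S))$. The third is $o(k/S)$, because $S^7D\le k^{44/45}$. For small $c$ and large $k$, the total is at most $k'/2$. The sum in \eqref{eq:ld} is then at most $(2/k)\sum_{j\ge1}2^{-j}=2/k$. \qed

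\appendix

\section{Proof of Lemma \ref{lem:conc}}\label{app:conc}

Fix $N$, let $n'=n_0+N$, and let $g_1,\dots,g_{n'}$ be the centered samples before corruption. For a fixed matrix $\Pi$ with $\|\Pi\|_F\le1$, the variables $\phi_i=g_i^T\Pi g_i-\tr\,\Pi$ are independent and centered, with subexponential norm $O(1)$. We apply Bernstein's inequality and a union bound over subsets. For any constant $C$, except with probability $e^{-C\eps^2n}$,
\begin{equation}\label{eq:bern}
\Big|\sum_i\phi_i\Big|=O(\eps n),\qquad\Big|\sum_{i\in I}\phi_i\Big|=O(\beta n)\quad\text{for all }|I|\le\lceil2\eps n'\rceil .
\end{equation}
Nets of size $e^{O(\kappa\log d)}=e^{O(\eps^2n)}$ extend \eqref{eq:bern} to all of $\cT_1$. They also extend it to all matrices with at most $\kappa$ nonzero entries and Frobenius norm at most $1$.

Now let $\Pi\in\cT_2$. As in \cite{Li17}, sort its entries by magnitude and cut them into groups of $\kappa$. This writes $\Pi$ as a sum of $\kappa$-sparse matrices whose Frobenius norms add up to at most $\|\Pi\|_F+\|\Pi\|_1/\sqrt\kappa\le2$. So \eqref{eq:bern} holds on $\cT_2$ as well.

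Except with probability $n^{-2}$, we also have $\|\sum_ig_i\|_\infty^2=O(n\ell)$. Every $\Pi\in\cT_1\cup\cT_2$ has $\|\Pi\|_1\le\kappa$, so $\|\sum_ig_i\|_\Pi^2=O(\eps^2n^2)$.

Given $w$, set $c_i=1$ on $\Sbad$, and define $c_i$ by $w_i=(1-c_i)/((1-\eps)n')$ on $\Sgood$. Then $c\in[0,1]^{n'}$ and $\sum_ic_i\le2\eps n'$. By convexity, $|\sum_ic_i\phi_i|=O(\beta n)$, which gives the first claim. The second follows from
\[
\Big\|\sum_ic_ig_i\Big\|_\Pi^2\le\sum_ic_i\cdot\sum_ic_i\|g_i\|_\Pi^2=O(\eps\beta n^2).
\]
A union bound over $N$ completes the proof. \qed

\end{document}
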